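# Optimal Sparsity for Bounded Multiple-Kernel Methods

Claude

*Autonomous unpublished manuscript*

A multiple-kernel classifier pays for every support vector of every kernel it uses. With one kernel bounded by 1, data of margin $1/U$ can be separated with $U^2$ support vectors. With a convex combination of $m$ such kernels, the standard arguments give a total of $mU^2$, or about $U^4$ when $m$ is large. In this article, we determine the worst-case total when the coefficients are unrestricted. For $U\ge3$ and $\delta\le1/8$, classifying all but a $\delta$ fraction of a finite data set takes

$$\Theta\big(U^2\min\{m,\log(1/\delta)\}\big)$$

support vectors, summed over all kernels. For mean-square approximation, the number of kernels has no effect on the worst-case rate. The key idea is to add support vectors in blocks, guided by an exact identity: every kernel matrix is a nonnegative combination of the orthogonal projections onto spans of its own columns. Finally, we give a randomized online learner whose mistake bound competes with the best kernel combination. Over $T$ rounds, each of its predictions uses $O(U^2\log^2(2U)\log T)$ support vectors, and it evaluates all $m$ kernels only after a mistake.

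Additional Key Words and Phrases: Multiple-kernel learning, support vectors, sparse approximation, online learning

## 1 INTRODUCTION

The cost of applying a kernel classifier is proportional to its number of support vectors (SVs). With several kernels, an example used by ten kernels costs ten evaluations, so the relevant quantity is the number of SVs summed over the kernels.

Lu, Sahoo, Zhao, and Hoi [19] made this total a design objective. Their Sparse Passive-Aggressive (SPA) algorithm samples SVs so that the output classifier stays sparse, and its multiple-kernel version favors the better kernels. They remark that in practice the total is close to the count of the best kernel alone. Their theory leaves two gaps.

First, it bounds the SVs one kernel at a time, so the guaranteed total grows linearly with the number $m$ of kernels. Second, it compares with the best single kernel, whereas multiple-kernel learning (MKL) aims at the best combination. A combination can have a large margin even when every individual kernel is nearly useless.

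Behind both gaps is a question that does not depend on any algorithm: *does a good kernel combination always contain a classifier as sparse as a single kernel would give?* At margin $1/U$, a combination may need about $U^2$ kernels, and a kernel may need about $U^2$ SVs. The standard arguments multiply these numbers.

In this article, we show that the two costs do not multiply. For kernels bounded by 1, we prove the following.

1. **Mean square (Theorem 5.1).** On any finite data set, a function of MKL norm $U$ has an unbiased random approximation with at most $B$ expected SVs and mean-square error at most $U^2/B$. The constant 1 is optimal even for one kernel. With a hard cap of $B$ SVs, the error is at most $2U^2/B$.
2. **Classification (Theorems 5.3 and 5.4).** The worst-case total is $\Theta(U^2\min\{m,\log(1/\delta)\})$ at error $\delta\le1/8$, for $U\ge3$. The best bound we know to follow from earlier work is $O(U^2\min\{m,U^2\log(1/\delta)\})$. Our construction uses only kernel values and the values of the function being compressed.
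3. **Online prediction (Theorem 5.6).** A randomized learner competes with the best combination while predicting with a number of SVs that is independent of $m$. Its updates still cost time linear in $m$.

Section 2 discusses earlier work. Section 3 introduces block sparsification, and Section 4 gives the online algorithm. Section 5 contains the main theorems, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Online Learning

Novikoff's theorem [20] bounds both the mistakes and the SVs of the kernel Perceptron by $U^2$. Budget algorithms control the SVs on nonseparable streams by removal [5], projection [21], or sampling [19]. Our online learner combines Hedge [9], projected gradient descent [26], projection onto stored examples [21], and multilevel Monte Carlo [10].

### 2.2 Kernel Methods

Cotter, Shalev-Shwartz, and Srebro [4] sparsify any single-kernel predictor of norm $U$ to $O(U^2)$ SVs for classification, and show that this is optimal.

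Maurey's lemma [22], its greedy versions [3, 14], and its use in boosting [24] approximate a convex combination of bounded functions by a few of them. Freund [8] gave lower bounds on the size of majority votes. These results concern the $\ell_1$ norm of the coefficients. The Perceptron's kernel expansion has $\ell_1$ norm up to $U^2$, so they give about $U^4$ terms. Random features [23] avoid this loss when a bounded feature representation is known, but they do not produce SVs.

We borrow several tools:

- The expected-projection formula in Proposition 2 appears in Dereziński, Khanna, and Mahoney [6].
- The greedy recursion follows [3, 14], and the exponential objective comes from boosting [9].
- The change of measure in Lemma 5.2 is in the spirit of Lewis [17].
- The compensated sampling in that lemma is related to the Gram–Schmidt walk [2] and kernel thinning [7].

### 2.3 Multiple-Kernel Learning

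Learning a convex combination of kernels amounts to penalizing a sum of RKHS norms [1]. Work on sparse MKL [13, 16] controls the number of active kernels, but not their total number of SVs.

Online MKL algorithms compete with the best kernel [11] or the best combination [15], and they keep an expansion for each kernel. Li and Liao [18] share one buffer of examples among the kernels. This bounds the stored examples, but their comparator is a single kernel and their predictions evaluate every kernel on the buffer.

## 3 SPARSE EXPANSIONS WITH MULTIPLE KERNELS

### 3.1 Problem Setting and Preliminaries

Let $\kappa_1,\dots,\kappa_m$ be positive semidefinite kernels with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_i$. Throughout, we assume $\kappa_i(x,x)\le1$. Write $\phi_{i,x}=\kappa_i(x,\cdot)$ and

$$\mathcal F_U=\Big\{\sum_{i}f_i:\ f_i\in\mathcal H_i,\ \sum_i\|f_i\|_{\mathcal H_i}\le U\Big\}.$$

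This is the union of the radius-$U$ RKHS balls of all convex combinations of the kernels. Labeled data have *margin* $1/U$ if some $f\in\mathcal F_U$ satisfies $yf(x)\ge1$ on every example.

Let $X$ be a set of $n$ instances with positive probability weights $\mu$, and let $\langle\cdot,\cdot\rangle_\mu$ be the inner product of $L^2(\mu)$. An *expansion with $B$ SVs* is a function

$$g=\sum_{l=1}^{B}a_l\,\phi_{i_l,x_l},\qquad a_l\in\mathbb R,\quad x_l\in X .$$

Thus an SV is a pair consisting of a kernel and an instance, as in the totals reported in [19]. We do not restrict the norm of $g$.

The following baseline is Novikoff's argument.

**Proposition 1.** *For $f\in\mathcal F_U$ and $\epsilon>0$, some expansion $g$ with at most $mU^2/\epsilon^2$ SVs satisfies $|f-g|<\epsilon$ on $X$.*

*Proof.* Choose a convex combination $\kappa$ in whose RKHS $\|f\|\le U$, and start from $g=0$. While some $x$ has $e=f(x)-g(x)$ with $|e|\ge\epsilon$, add $e\,\kappa(x,\cdot)$ to $g$. Each step adds at most $m$ SVs and lowers $\|f-g\|^2$ by at least $\epsilon^2$. □

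Sampling $O(U^2\epsilon^{-2}\log(1/\delta))$ kernels first, as in Maurey's lemma, gives the $U^4$ bound quoted in the introduction.

### 3.2 Block Sparsification

Suppose that a unit-norm function of some kernel has correlation $\gamma$ with the current residual. The usual argument guarantees a gain of only about $\gamma^4$ from one new SV. We will find a block of SVs that gains about $\gamma^2$ *per SV*.

Let $(v_x)_{x\in X}$ be vectors in a Euclidean space, and let $\Gamma=\sum_x v_x\otimes v_x$. For $S\subseteq X$, let $P_S$ be the orthogonal projection onto the span of $(v_x)_{x\in S}$. Let $V(S)$ be the Gram determinant of these vectors, with $V(\emptyset)=1$. For $\lambda>0$, define

$$\Pr\nolimits_\lambda(S)\ \propto\ \lambda^{-2|S|}\,V(S).\tag{1}$$

This is a determinantal distribution, and it can be sampled efficiently [12].

**Proposition 2 ([6]).** *Under (1), $\mathbb E P_S=\Gamma(\Gamma+\lambda^2)^{-1}$. Hence, with $d=\operatorname{tr}\Gamma(\Gamma+\lambda^2)^{-1}$,*

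$$\mathbb E|S|=d,\qquad \mathbb E\sum_x\|v_x-P_Sv_x\|^2=\lambda^2d .$$

*Proof.* By scaling, take $\lambda=1$. Expansion in principal minors gives $\sum_SV(S)=\det(I+\Gamma)$. Apply this again with one extra vector $v$ and subtract:

$$\sum_SV(S)\,\|v-P_Sv\|^2=\det(I+\Gamma+v\otimes v)-\det(I+\Gamma)=\det(I+\Gamma)\,\langle v,(I+\Gamma)^{-1}v\rangle .$$

So $\mathbb E(I-P_S)=(I+\Gamma)^{-1}$. The other claims follow by taking traces, since $|S|=\operatorname{tr}P_S$ whenever $V(S)>0$. □

For a kernel $\kappa$ with sections $\phi_x=\kappa(x,\cdot)$, define the operator $Kh=\sum_x\mu(x)h(x)\phi_x$ on $L^2(\mu)$. It is positive semidefinite, and $\operatorname{tr}K\le1$.

**Proposition 3.** *Let $P_S$ be the projection in $L^2(\mu)$ onto $\operatorname{span}\{\phi_x:x\in S\}$. There are weights $w_S\ge0$ such that*

$$K=\sum_{S\ne\emptyset}w_SP_S,\qquad \sum_{S\neq\emptyset}w_S|S|=\operatorname{tr}K .$$

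*Proof.* The vectors $v_x=\sqrt{\mu(x)}\,\phi_x\in L^2(\mu)$ have $\Gamma=K^2$. Put $w_S=\frac2\pi\int_0^\infty\Pr_\lambda(S)\,d\lambda$. By Proposition 2,

$$\sum_{S\neq\emptyset}w_SP_S=\frac2\pi\int_0^\infty K^2(K^2+\lambda^2)^{-1}\,d\lambda=K .$$

Taking traces gives the second identity. □

Algorithm 1 adds blocks greedily. It applies to any nonnegative, convex, differentiable objective $L$ on functions on $X$.

> **ALGORITHM 1: Block Sparsification**
>
> **Input:** objective $L$, constant $A>0$, budget $B$. **Initialize:** $g=0$.
>
> **While** $L(g)>2A/B$:
>
> 1. Find a kernel $i$, a nonempty $S\subseteq X$, and $u\in\operatorname{span}\{\phi_{i,x}:x\in S\}$ with
> $$L(g+u)\le L(g)-|S|\,L(g)^2/A.\tag{2}$$
> 2. Replace $g$ by $t(g+u)$, where $t\in[0,1]$ minimizes $L(t(g+u))$.
>
> **Output:** $g$.

The initialization and the line search ensure that every iterate satisfies

$$\tfrac{d}{dt}L(tg)\big|_{t=1}\le0.\tag{3}$$

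**Proposition 4.** *If Step 1 always succeeds, then Algorithm 1 stops within $B$ iterations. Its output has at most $B$ SVs and satisfies $L(g)\le2A/B$.*

*Proof.* Let $b$ be the sum of the block sizes so far. By (2) and $1/(1-s)\ge1+s$, each iteration increases $A/L(g)$ by at least $|S|$. Hence $b\le A/L(g)$. Since $L\ge0$, (2) also forces $|S|\le A/L(g)$. Inside the loop, we therefore have $b+|S|\le2A/L(g)<B$. □

## 4 BOUNDED ONLINE MULTIPLE-KERNEL LEARNING

### 4.1 Problem Setting and Preliminaries

In round $t=1,\dots,T$, the learner draws a classifier and applies it to $x_t$. It then sees the label $y_t\in\{\pm1\}$. The example may depend on all earlier rounds, but not on the current draw. We compare the number of mistakes with the hinge losses $\ell_t(f)=[1-y_tf(x_t)]_+$ of functions $f\in\mathcal F_U$.

### 4.2 Prediction by Multilevel Sampling

Fix $U\ge1$ and $\varepsilon\in(0,1)$, and choose the parameters as follows:

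- $\alpha=\varepsilon/(100U)$;
- $N=2^J$, where $J\ge1$ is the least integer with $2^J\ge(J+1)/\alpha^2$;
- $M$ is the least multiple of $N$ with $M\ge\ln(em)/\alpha^2$.

The learner keeps a list of $s<M$ examples, a probability vector $\theta$ on the kernels, and a function $w_i$ in the unit ball of each $\mathcal H_i$. For $0\le j\le J$, let $w_{i,j}$ be the projection of $w_i$ in $\mathcal H_i$ onto the sections at the last $(s\bmod 2^j)$ listed examples. In particular, $w_{i,0}=0$.

A sparse hypothesis samples many kernels at the cheap levels and few at the expensive ones:

$$g=\sum_{j=1}^J\frac{2^j}{N}\sum_{l=1}^{N/2^j}\big(w_{I_{jl},\,j}-w_{I_{jl},\,j-1}\big),\qquad I_{jl}\sim\theta\text{ independently}.\tag{4}$$

The windows are nested, so each difference has fewer than $2^j$ SVs. Hence $g$ has at most $NJ$ SVs.

At an instance $x$, define

$$e_{i,j}=(w_i-w_{i,j})(x),\qquad v_i=\frac6N\sum_{j=0}^J2^je_{i,j}^2,\qquad z=\sum_i\theta_iw_i(x),\qquad \sigma^2=\sum_i\theta_iv_i .$$

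> **ALGORITHM 2: Multilevel Online MKL**
>
> **Initialize:** an empty list, uniform $\theta$, and all $w_i=0$. Let $k$ be the least odd integer with $k\ge8\ln T$.
>
> **In each round,** with example $(x,y)$:
>
> 1. Predict the sign of the median of $k$ independent copies of (4) at $x$.
> 2. After a mistake, compute $z$, the $v_i$, and $\sigma$. If $yz\le2\sigma$, then:
>    - append $(x,y)$ to the list;
>    - set $\theta_i\propto\theta_i\exp(\alpha yw_i(x)-v_i/48)$;
>    - replace each $w_i$ by the projection of $w_i+\alpha y\phi_{i,x}$ onto the unit ball.
> 3. If the list has $M$ examples, initialize again.

## 5 THEORETICAL ANALYSIS

We begin with mean-square approximation.

**Theorem 5.1.** *Let $f\in\mathcal F_U$ and $B\ge1$.*

*(a) There is a random expansion $g$, with at most $B$ SVs in expectation, such that $\mathbb Eg=f$ on $X$ and $\mathbb E\|g-f\|_\mu^2\le U^2/B$.*

*(b) There is an expansion $g$ with at most $B$ SVs such that $\|g-f\|_\mu^2\le2U^2/B$.*

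*Proof.* (a) Projecting $f_i$ onto the sections at $X$ preserves its values on $X$ and does not increase its norm. So we can write $f_i=K_ih_i$ on $X$, with $\langle h_i,K_ih_i\rangle_\mu\le\|f_i\|^2$. By Proposition 3,

$$f=\sum_{i,S}w_{i,S}P_{i,S}h_i\quad\text{on }X .$$

Keep each nonzero term independently with probability $\rho_{i,S}=\min\{1,Bw_{i,S}\|f_i\|/U\}$, and divide it by $\rho_{i,S}$. The result $g$ is unbiased. Its expected number of SVs is at most

$$\sum_i\frac{B\|f_i\|}{U}\sum_Sw_{i,S}|S|\le B .$$

Its variance is

$$\sum_{i,S}\Big(\frac1{\rho_{i,S}}-1\Big)w_{i,S}^2\|P_{i,S}h_i\|_\mu^2\le\sum_{i:f_i\ne0}\frac{U}{B\|f_i\|}\langle h_i,K_ih_i\rangle_\mu\le\frac{U^2}B .$$

(b) Run Algorithm 1 with $L(g)=\|f-g\|_\mu^2$ and $A=U^2$, and let $r=f-g$. Condition (3) says $\langle r,g\rangle_\mu\ge0$. Therefore

$$L(g)\le\langle r,f\rangle_\mu\le U\max_i\langle r,K_ir\rangle_\mu^{1/2}.$$

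For the maximizing kernel, Proposition 3 gives a nonempty $S$ with

$$\|P_Sr\|_\mu^2\ge|S|\,\langle r,K_ir\rangle_\mu\ge|S|\,L(g)^2/U^2 .$$

So $u=P_Sr$ satisfies (2), and Proposition 4 applies. □

**Remark.** These bounds are already tight for one kernel. Take $\kappa(x,x')=\mathbb I(x=x')$, uniform $\mu$, and $f\equiv U/\sqrt n$. If $g$ is unbiased, then $\mathbb Eg(x)^2\ge f(x)^2/\Pr(g(x)\ne0)$. With $B$ expected SVs, its error is therefore at least $U^2/B-U^2/n$. With a hard cap and $n=2B$, the error is at least $U^2/(4B)$.

Through Chebyshev's inequality, Theorem 5.1 gives classification error $\delta$ with $O(U^2/\delta)$ SVs. Reaching $\log(1/\delta)$ is harder, because $P_Sr$ can be very large at points of small weight. The next lemma keeps the gain of order $\gamma^2$ per SV under the exponential loss. From here on, $c=10^{-6}$.

**Lemma 5.2.** *Let $D$ be a distribution on $X\times\{\pm1\}$. For one kernel, let $h=\mathbb E_D[y\phi_x]$, and suppose $\gamma=\|h\|_{\mathcal H}>0$. Then there are a nonempty $S\subseteq X$ and $u\in\operatorname{span}\{\phi_x:x\in S\}$ with*

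$$\mathbb E_D\,e^{-yu(x)}\le1-c\,\gamma^2|S| .$$

*They can be found with an expected $\operatorname{poly}(n,1/\gamma)$ standard operations on $n\times n$ matrices.*

*Proof.* We work in the span of the sections at $X$, with the RKHS inner product. Note that $\gamma\le1$. Put $\lambda_j=2^{j-1}\gamma^2$ for $0\le j\le R$, where $R$ is the least index with $\lambda_R\ge15$. Then

$$\sum_{j<R}\lambda_j\le30,\qquad\sum_{j\le R}\gamma^2/\lambda_j\le4 .$$

*Step 1: change the measure so that all ridge solutions are bounded.* For a measure $\nu$ on $X$, define

$$\Sigma=\sum_x\nu(x)\,\phi_x\otimes\phi_x,\qquad F_j=(\Sigma+\lambda_j)^{-1}h,\qquad W=\nu(X)+\sum_{j\le R}\langle h,F_j\rangle .$$

Start with $\nu$ equal to the $X$-marginal of $D$, so that $W\le5$. While some $|F_j(x)|>2$, add mass $\lambda_0$ at $x$. By the Sherman–Morrison formula, $\langle h,F_j\rangle$ falls by

$$\frac{\lambda_0F_j(x)^2}{1+\lambda_0\langle\phi_x,(\Sigma+\lambda_j)^{-1}\phi_x\rangle}\ge2\lambda_0 ,$$

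and the other inner products do not increase. So $W$ falls by at least $\lambda_0$, and the process ends within $10/\gamma^2$ steps. The final $\nu$ dominates the marginal of $D$, and

$$\operatorname{tr}\Sigma\le\nu(X)\le5,\qquad |F_j|\le2\ \text{ on $X$ for all }j .$$

*Step 2: choose a scale.* Let $s_1,s_2,\dots$ be the eigenvalues of $\Sigma$. For $j<R$, define a gain and a cost:

$$\Delta_j=\big\langle h,\Sigma(\Sigma+\lambda_j)^{-1}(\Sigma+\lambda_{j+1})^{-1}h\big\rangle,\qquad d_j=\sum_l\frac{s_l(s_l+\gamma^2)}{s_l(s_l+\gamma^2)+\lambda_j^2}.$$

We have $\langle h,F_0\rangle=\mathbb E_D[yF_0(x)]\le\langle F_0,\Sigma F_0\rangle^{1/2}\le\langle h,F_0\rangle^{1/2}$, so $\langle h,F_0\rangle\le1$. Since $\lambda_{j+1}-\lambda_j=\lambda_j$, the weighted gains telescope:

$$\sum_{j<R}\lambda_j\Delta_j=\gamma^2-\lambda_0\langle h,F_0\rangle-\langle h,\Sigma(\Sigma+\lambda_R)^{-1}h\rangle\ge\gamma^2-\frac{\gamma^2}2-\frac{\gamma^2}4=\frac{\gamma^2}4 .$$

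For the costs, summing geometric series gives

$$\sum_{j<R}\lambda_jd_j\le\sum_l\sum_{j<R}\Big(\min\Big\{\lambda_j,\frac{s_l^2}{\lambda_j}\Big\}+\frac{s_l\gamma^2}{\lambda_j}\Big)\le8\operatorname{tr}\Sigma\le40 .$$

Thus $\sum_{j<R}\lambda_j(d_j+1)\le70$. So there is an index $j<R$ for which $\lambda=\lambda_j$, $\Delta=\Delta_j$ and $d=d_j$ satisfy

$$d+1\le280\,\Delta/\gamma^2.\tag{5}$$

Put $a=(\Sigma+\lambda)^{-1}(\Sigma+2\lambda)^{-1}h$ and $G=\Sigma a=\sum_x\nu(x)a(x)\phi_x$. Then $G=2F_{j+1}-F_j$. Step 1 and the spectral theorem give

$$|G|\le6\text{ on }X,\quad\ \mathbb E_D[yG(x)]=\Delta,\quad\ \sum_x\nu(x)G(x)^2\le\Delta,\quad\ \sum_x\nu(x)a(x)^2\le\frac{\Delta}{2\lambda^2}.\tag{6}$$

*Step 3: sparsify $G$ without bias.* In this step, all projections use the Hilbert norm

$$\|q\|_*^2=\langle q,(\Sigma+\gamma^2)q\rangle=\sum_x\nu(x)q(x)^2+\gamma^2\|q\|_{\mathcal H}^2 .$$

In this geometry, the vectors $\sqrt{\nu(x)}\,\phi_x$ have $\Gamma=\Sigma(\Sigma+\gamma^2)$. Draw $S_0$ from (1), and let $r_x=\phi_x-P_{S_0}\phi_x$. Proposition 2 gives $\mathbb E|S_0|=d$ and $\mathbb E\sum_x\nu(x)\|r_x\|_*^2=\lambda^2d$. Omitting zero terms, write

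$$G=P_{S_0}G+\sum_xb_x\hat r_x,\qquad \hat r_x=r_x/\|r_x\|_*,\qquad b_x=\nu(x)a(x)\|r_x\|_* .$$

By Cauchy–Schwarz, (5) and (6),

$$\mathbb E\sum_x|b_x|\le\sqrt{\Delta d/2}\le12\Delta/\gamma .$$

Now visit the points in a fixed order. Keep $x$ independently with probability $\rho_x=\min\{1,|b_x|/\gamma\}$, and let $Z_x$ indicate this event. Let $q_x$ be the component of $\hat r_x$ orthogonal to all previously kept $\hat r_{x'}$. Define

$$\widehat G=G+\sum_xb_x\Big(\frac{Z_x}{\rho_x}-1\Big)q_x=P_{S_0}G+\sum_xb_x(\hat r_x-q_x)+\sum_xZ_x\frac{b_x}{\rho_x}q_x .$$

The second expression shows that $\widehat G$ is spanned by the sections at $S=S_0\cup\{x:Z_x=1\}$. Moreover,

$$\mathbb E\sum_xZ_x\le12\Delta/\gamma^2,\qquad\mathbb E|S|\le292\Delta/\gamma^2.\tag{7}$$

*Step 4: bound the exponential moment.* Condition on $S_0$ and fix $x'\in X$. Then

$$\xi:=\widehat G(x')-G(x')=\sum_x(Z_x-\rho_x)k_x,\qquad k_x=\gamma\operatorname{sign}(b_x)\,q_x(x')\,\mathbb I(\rho_x<1).$$

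Each $k_x$ is determined before $Z_x$ is drawn, so $\mathbb E\xi=0$. Let $Q(x')=\sum_xZ_xk_x^2$.

Evaluation at $x'$ has norm at most $1/\gamma$ with respect to $\|\cdot\|_*$. Every $q_x$ has $\|q_x\|_*\le1$, and the kept ones are orthogonal. Hence $|k_x|\le1$, and Bessel's inequality gives $Q(x')\le1$. The definition of $\|\cdot\|_*$ also gives

$$\sum_{x'}\nu(x')Q(x')\le\gamma^2\sum_xZ_x.\tag{8}$$

Let $|t|\le1/2$. Since $e^{s-s^2}\le1+s$ for $s\ge-1/2$,

$$\mathbb E\big[e^{t(Z_x-\rho_x)k_x-t^2Z_xk_x^2}\,\big|\,\text{earlier draws}\big]\le e^{-t\rho_xk_x}(1+t\rho_xk_x)\le1 .$$

So $Y=e^{t\xi}$ and $Q=Q(x')$ satisfy $\mathbb E[Ye^{-t^2Q}]\le1$. Using $1-e^{-s}\le s$, we get $\mathbb EY-1\le t^2\mathbb E[QY]$. Next, $Q\le1$ implies

$$QY\le2Q+[Y-2]_+\le2Q+2(Y-1-\ln Y).$$

Since $\mathbb E\ln Y=0$, it follows that $(1-2t^2)(\mathbb EY-1)\le2t^2\mathbb EQ$. Therefore

$$\mathbb Ee^{t\xi}\le1+4t^2\,\mathbb EQ(x'),$$

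and this remains true after averaging over $S_0$.

Take $t=1/200$ and $u=t\widehat G$. As $|tG|\le0.03$, for either sign $y$ we have

$$\mathbb Ee^{-yu(x')}\le1-tyG(x')+t^2G(x')^2+8t^2\,\mathbb EQ(x').$$

Average over $D$, whose marginal is dominated by $\nu$. By (6)–(8),

$$\mathbb E\,\mathbb E_De^{-yu(x)}\le1-t\Delta+97t^2\Delta\le1-\Delta/400 .$$

Consider the random variable $1-\mathbb E_De^{-yu(x)}-c\gamma^2|S|$. It is at most 1. By (5) and (7), its mean is at least $\Delta/500\ge\gamma^2/140000$, so it is positive with at least that probability. When it is positive, $u\ne0$ and hence $S\ne\emptyset$. Repeating Step 3 until this happens completes the proof. □

**Theorem 5.3.** *For every $f\in\mathcal F_U$, $\epsilon>0$ and $B\ge1$, there is an expansion $g$ with at most $B$ SVs such that*

$$\mu\{x:|f(x)-g(x)|\ge\epsilon\}\le2\exp\Big(-\frac{cB\epsilon^2}{8U^2}\Big).$$

*Algorithm 1 finds it with at most $B$ line searches and an expected $\operatorname{poly}(n,m,B,U/\epsilon)$ standard matrix operations.*

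*Proof.* Set

$$\eta=\frac{cB\epsilon}{4U^2},\qquad L(g)=\ln\sum_x\mu(x)\cosh\big(\eta(f-g)(x)\big),\qquad A=\frac{\eta^2U^2}c .$$

At an iterate $g$, define the distribution

$$D(x,y)=\tfrac12\mu(x)\exp\big(\eta y(f-g)(x)-L(g)\big).$$

Its relative entropy with respect to $\mu(x)/2$ equals $\eta\,\mathbb E_D[y(f-g)]-L(g)$, so this quantity is nonnegative. Condition (3) says $\mathbb E_D[yg]\ge0$. Hence

$$L(g)/\eta\le\mathbb E_D[yf]\le U\gamma,\qquad\text{where }\gamma=\max_i\big\|\mathbb E_D[y\phi_{i,x}]\big\|_{\mathcal H_i}.$$

Apply Lemma 5.2 to the maximizing kernel. It gives $S$ and $u$ with

$$L(g+u/\eta)=L(g)+\ln\mathbb E_De^{-yu(x)}\le L(g)-c\gamma^2|S|\le L(g)-|S|\,L(g)^2/A .$$

This is (2), so Proposition 4 yields an output with $L(g)\le2A/B$. By Markov's inequality,

$$\mu\{|f-g|\ge\epsilon\}\le2e^{2A/B-\eta\epsilon}=2e^{-cB\epsilon^2/(8U^2)} .$$

Inside the loop, $L(g)>2A/B$ implies $\gamma>\epsilon/(2U)$. This gives the operation count. □

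We now match this bound. Let $B^*(U,m,\delta)$ be the least $B$ with the following property: for any $m$ kernels and any weighted finite data set of margin $1/U$, the sign of some expansion with $B$ SVs has error at most $\delta$.

**Theorem 5.4.** *For all $U\ge3$, $m\ge1$ and $0<\delta\le1/8$,*

$$B^*(U,m,\delta)=\Theta\big(U^2\min\{m,\log(1/\delta)\}\big),$$

*with absolute constants. For $n\ge U^3$, exact separation of data sets of at most $n$ examples with margin $1/U$ takes $\Theta(U^2\min\{m,\log n\})$ SVs in the worst case. Both lower bounds hold even for arbitrary functions of the $B$ kernel values.*

*Proof.* The upper bounds are Proposition 1 and Theorem 5.3 with $\epsilon=1$. For exact separation, take $\mu$ uniform and $\delta=1/(2n)$.

For the lower bounds, let $d=\lfloor U^2/9\rfloor$ and $1\le k\le m$. The instances are the pairs $(j,s)$ with $j\in\{1,\dots,d\}$, $s\in\{\pm1\}^k$ and $|\sum_is_i|\ge k/3$. They have uniform weights and labels $\operatorname{sign}\sum_is_i$. For $i\le k$, let

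$$\kappa_i\big((j,s),(j',s')\big)=s_is_i'\,\mathbb I(j=j'),$$

and let any remaining kernels equal $\kappa_1$. The function $f_i(j,s)=3s_i/k$ has norm at most $3\sqrt d/k$ in $\mathcal H_i$. So $\sum_{i\le k}f_i$ lies in $\mathcal F_U$, and the data have margin $1/U$.

Consider a rule with $B\le dk/6$ SVs. Let $I_j\subseteq\{1,\dots,k\}$ index the kernels that have an SV in group $j$. On that group, the rule sees only $(s_i)_{i\in I_j}$.

At least $d/2$ groups have $|I_j|\le k/3$. In each of them, compare the all-plus instance with the instance that is plus on $I_j$ and minus elsewhere. Both belong to the data set. They have opposite labels and identical kernel values. Thus the rule errs on at least $d/2$ of the at most $d2^k$ instances, and its error is at least $2^{-k-1}$.

Taking $k=\min\{m,\lfloor\log_2(1/\delta)\rfloor-2\}$ proves the first claim. Taking $k=\min\{m,\lfloor\log_2(n/d)\rfloor\}$ proves the second. □

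**Remark.** At any fixed error level, an arbitrary number of kernels costs only a constant factor more than one kernel.

The next corollary gives a sparse online-to-batch conversion. Since $\mathcal F_U$ is convex, it applies to the average of any online hypotheses in $\mathcal F_U$, however many SVs they used.

**Corollary 5.5.** *Draw $n\ge2$ examples i.i.d. With probability at least $1-\beta$, the following holds for every $f\in\mathcal F_U$. Let $\widehat p(f)$ be the fraction of the sample with $yf(x)<1$. Then Algorithm 1 yields an expansion $g$ with $B=O(1+U^2\log n)$ SVs and*

$$\Pr\big(yg(x)\le0\big)\le4\widehat p(f)+O\Big(\frac{B\log(mn)+\log(1/\beta)}{n}\Big).$$

*Proof.* Apply Theorem 5.3 to the empirical measure, with $\epsilon=1$ and $B=\lceil8U^2\ln(4n)/c\rceil$. Then $|f-g|<1$ on the sample, so $g$ has training error at most $\widehat p(f)$. We may assume $B\le n/2$, since otherwise the bound is trivial.

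Fix a list of $B$ kernel indices and sample positions, and condition on those examples. At least $n/2$ independent examples remain, and the error sets of the corresponding expansions have VC dimension at most $B$. We use the relative VC inequality [25]: with probability $1-\beta'$, every true error is at most twice the empirical error on these examples plus $O((B\log n+\log(1/\beta'))/n)$. A union bound over the $(mn)^B$ lists finishes the proof. □

Finally, we analyze the online learner.

**Theorem 5.6.** *Let $U\ge1$, $\varepsilon\in(0,1)$ and $T\ge2$. Algorithm 2 stores at most $M=O(U^2\varepsilon^{-2}\log(2mU/\varepsilon))$ examples. Each prediction uses $O(U^2\varepsilon^{-2}\log^2(2U/\varepsilon)\log T)$ SVs, and*

$$\mathbb E[\text{mistakes}]\le\frac1{1-\varepsilon}\,\mathbb E\Big[\inf_{f\in\mathcal F_U}\sum_{t=1}^T\ell_t(f)\Big]+M+1 .$$

*Proof.* The size bounds follow from $J=O(\log(1/\alpha))$ and $N\le2J/\alpha^2$, since a prediction uses at most $kNJ$ SVs.

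The mean of (4) at $x$ is $z-\sum_i\theta_ie_{i,J}$. Hence

$$\mathbb E(g(x)-z)^2\le\sum_i\theta_i\Big(e_{i,J}^2+\sum_{j=1}^J\frac{2^j}N(e_{i,j}-e_{i,j-1})^2\Big)\le\sigma^2 .$$

By the inequalities of Chebyshev and Hoeffding, the median is within $2\sigma$ of $z$ except with probability $e^{-k/8}\le1/T$. So the expected number of mistakes without an update is at most 1.

Now consider a complete epoch of $M$ updates. All unmarked sums below range over these updates.

Fix $i$ and $j$, and split the epoch into consecutive windows of length $2^j$. Let $w^\circ$ be the value of $w_i$ at the start of a window. Within that window, $w_i$ equals $\tau w^\circ$ for some $\tau\in[0,1]$, plus a combination of the window's earlier sections. Hence $e_{i,j}=\tau\langle w^\circ,q\rangle$, where $q$ is the component of $\phi_{i,x}$ orthogonal to those sections. These vectors $q$ are orthogonal and have norm at most 1. By Bessel's inequality, each window contributes at most 1 to $\sum e_{i,j}^2$. Therefore

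$$\sum v_i\le6(J+1)M/N\le6\alpha^2M.\tag{9}$$

Put $u_i=\alpha yw_i(x)-v_i/48$. Since $v_i\le12$, we have $|u_i|\le1$ and $u_i^2\le2\alpha^2+v_i/96$. At an update $yz\le2\sigma$, so

$$\sum_i\theta_ie^{u_i}\le1+2\alpha\sigma+2\alpha^2-\sigma^2/96\le1+98\alpha^2 .$$

Each $\theta_i$ starts at $1/m$ and stays at most 1. It follows that $\sum u_i\le\ln m+98\alpha^2M$ for every $i$.

The projected gradient bound on the unit ball [26] states that

$$\Big\|\sum y\phi_{i,x}\Big\|_{\mathcal H_i}\le\sum yw_i(x)+\frac1{2\alpha}+\frac{\alpha M}2 .$$

Combining the last two bounds with (9) gives

$$\Big\|\sum y\phi_{i,x}\Big\|_{\mathcal H_i}\le\frac{\ln(em)}\alpha+99\alpha M\le100\alpha M=\frac{\varepsilon M}U\qquad\text{for every }i .$$

Thus every $f\in\mathcal F_U$ has $\sum yf(x)\le\varepsilon M$, and its hinge loss in the epoch is at least $(1-\varepsilon)M$. Sum over the complete epochs. The unfinished epoch has fewer than $M$ updates. □

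**Remark.** The factor $\log T$ is needed when $m$ is large. Let $U\ge3$ and $T\ge4$, and draw the stream i.i.d. from the data set of Theorem 5.4 with $k=\min\{m,\lfloor\frac12\log_2T\rfloor\}$. The comparator has zero loss. Yet any learner that fixes at most $dk/6$ SVs before seeing each instance makes at least $\sqrt T/2$ mistakes in expectation.

Theorem 5.6 bounds the size of the classifier used for prediction. The learner's internal state still has up to $mM$ coefficients, and the union of its SVs over all rounds is not bounded.

## 6 CONCLUSIONS

We determined, up to absolute constants, how many support vectors a large-margin combination of bounded kernels needs in the worst case. In mean square, the rate is the same as for one kernel. For classification with error $\delta$, the overhead is $\Theta(\min\{m,\log(1/\delta)\})$. Both results come from adding support vectors in blocks whose gain is proportional to their size.

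The results are theoretical, and we have not optimized the constant in Lemma 5.2. Two questions remain open: whether the factor $\log^2(2U/\varepsilon)$ in the online budget can be removed, and whether a similar budget can cover all the support vectors an online learner ever uses.

## REFERENCES

[1] F. R. Bach, G. R. G. Lanckriet, and M. I. Jordan. 2004. Multiple kernel learning, conic duality, and the SMO algorithm. In *ICML*.

[2] N. Bansal, D. Dadush, S. Garg, and S. Lovett. 2018. The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *STOC*.

[3] A. R. Barron. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Info. Theory* 39.

[4] A. Cotter, S. Shalev-Shwartz, and N. Srebro. 2013. Learning optimally sparse support vector machines. In *ICML*.

[5] O. Dekel, S. Shalev-Shwartz, and Y. Singer. 2008. The Forgetron: A kernel-based Perceptron on a budget. *SIAM J. Comput.* 37.

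[6] M. Dereziński, R. Khanna, and M. W. Mahoney. 2020. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*.

[7] R. Dwivedi and L. Mackey. 2021. Kernel thinning. arXiv:2105.05842.

[8] Y. Freund. 1995. Boosting a weak learning algorithm by majority. *Info. Comput.* 121.

[9] Y. Freund and R. E. Schapire. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.

[10] M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

[11] S. C. H. Hoi, R. Jin, P. Zhao, and T. Yang. 2013. Online multiple kernel classification. *Mach. Learn.* 90.

[12] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. 2006. Determinantal processes and independence. *Probab. Surveys* 3.

[13] R. Jin, T. Yang, and M. Mahdavi. 2013. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315.

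[14] L. K. Jones. 1992. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Stat.* 20.

[15] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. 2012. Regularization techniques for learning with matrices. *J. Mach. Learn. Res.* 13.

[16] V. Koltchinskii and M. Yuan. 2010. Sparsity in multiple kernel learning. *Ann. Stat.* 38.

[17] D. R. Lewis. 1978. Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

[18] J. Li and S. Liao. 2024. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

[19] J. Lu, D. Sahoo, P. Zhao, and S. C. H. Hoi. 2018. Sparse Passive-Aggressive learning for bounded online kernel methods. *ACM Trans. Intell. Syst. Technol.* 9, 4, Article 45.

[20] A. B. J. Novikoff. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

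[21] F. Orabona, J. Keshet, and B. Caputo. 2009. Bounded kernel-based online learning. *J. Mach. Learn. Res.* 10.

[22] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

[23] A. Rahimi and B. Recht. 2007. Random features for large-scale kernel machines. In *NIPS*.

[24] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. 1998. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Stat.* 26.

[25] V. N. Vapnik. 1998. *Statistical Learning Theory*. Wiley.

[26] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
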